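# Diameter of Convex $r$-Gather: Near-Linear Time on Trees, Polynomial Time on Outerplanar Graphs, and Hardness at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex $r$-gather asks for a partition of a graph into clusters of weight at least $r$, each containing a shortest path between any two of its nodes, that minimizes the largest cluster diameter. Van Dijk, Kißler, Plätz, Richter, and Rollin solve it in $O(n^2\log n)$ time on weighted trees and in $O(nr\log r)$ time on unweighted trees. We improve these bounds to $O(n\log^2 n)$ and $O(n\log r)$. On weighted trees, our test for a given diameter takes $O(n\log n)$ time, which is optimal for algebraic computation trees. We then give a polynomial-time algorithm for outerplanar graphs with arbitrary edge lengths and node weights. Finally, we show that convex, $\alpha$-ratio-convex, and connected $r$-gather, with $r$ in the input, are NP-hard on unweighted graphs that consist of a tree and one more node. Unless $\mathrm P=\mathrm{NP}$, this rules out a polynomial-time algorithm for treewidth two, whose existence those authors left open.

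**Keywords:** $r$-gather · convexity · connectivity · trees · outerplanar graphs · treewidth

## 1 Introduction

A location can be kept private by reporting only a group of at least $r$ locations that contains it. The smaller the extent of the groups, the more useful the reported data. The $r$-gather problem [1] asks for such a grouping with the smallest extent.

Van Dijk, Kißler, Plätz, Richter, and Rollin [6] study this problem in a graph, measure extent by the diameter, and restrict the shape of the clusters. A cluster must be *connected*, or *convex*, which means that it preserves the distances between its nodes. Their *$\alpha$-ratio-convex* clusters lie in between and preserve distances up to a factor $\alpha$. Their main algorithmic result solves all three variants on trees, where the variants coincide.

**Motivation.** These restrictions come from anonymous routing, where a user has to travel inside a cluster [6]. The tree algorithm has two limitations in this setting. Its running time is at least quadratic in the worst case, and it allows no cycles. Whether connected $r$-gather is polynomial on graphs of fixed treewidth is posed as an open question in [6], even for treewidth two.

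**Our contribution.** Section 3 gives a near-linear algorithm for trees (Theorem 5) and a lower bound that matches its decision procedure (Proposition 6). Section 4 extends polynomial-time solvability of convex $r$-gather from trees to outerplanar graphs (Theorem 11). The degree of that polynomial is large, and we do not optimize it. Section 5 shows that all three variants are NP-hard at treewidth two (Theorem 12). Table 1 lists the results.

*Table 1. Computing the optimal diameter.*

| graph class | variants | in [6] | this paper |
|---|---|---|---|
| trees with edge lengths and node weights | all three | $O(n^2\log n)$ | $O(n\log^2 n)$ |
| trees with unit lengths and node weights | all three | $O(n^2\log n)$ | $O(n\log n)$ |
| unweighted trees | all three | $O(nr\log r)$ | $O(n\log r)$ |
| weighted outerplanar graphs | convex | – | polynomial |
| unweighted graphs of treewidth two | all three | unresolved | NP-hard |

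**Related work.** Without any restriction on shape, $r$-gather is NP-hard on weighted spiders [11]. For objectives that refer to a center, connectivity can be handled in polynomial time on every fixed treewidth. Blažej, Ganian, Knop, Pokorný, Schierreich, and Simonov [3] show this for connected network microaggregation, and Eube and Röglin [7] show it for connected $k$-center. Theorem 12 shows that the diameter behaves differently.

**Comparison to previous work.** Our tree algorithm keeps the trade-off between depth and weight that is tabulated in [6]. The gain comes from updating the table of the larger subtree in a few blocks instead of recomputing it. Gawrychowski, Krasnopolsky, Mozes, and Weimann [9] use this strategy for weighted dispersion on trees, building on the merging bound of Brown and Tarjan [4]. They also prove a matching lower bound for their decision problem.

The outerplanar algorithm borrows two geometric ideas. Guessing a farthest pair is due to Clark, Colbourn, and Johnson [5]. Picarella, van Kreveld, Staals, and de Vries [12] control the diameter of a point set by running rotating calipers inside a dynamic program. To use these ideas in a graph, we characterize convexity by consecutive cluster nodes and reduce a cluster to its central block.

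## 2 Variations of $r$-Gather

Let $G=(V,E)$ be a connected graph with $n$ nodes, positive edge lengths, and node weights $\mathrm w_v\ge0$. We write $\mathrm d_G$ for the shortest-path distance and $\mathrm W(C)$ for the weight of $C\subseteq V$, and we assume $0<r\le \mathrm W(V)$. The *diameter* of $C$ is $\max_{x,y\in C}\mathrm d_G(x,y)$. An instance is *unweighted* if all lengths and weights are $1$ and $r\ge2$ is an integer. Arithmetic operations and comparisons take constant time.

**Definition 1 (from [6]).** An *$r$-gather* is a partition of $V$ into clusters of weight at least $r$, and its cost is the maximum diameter of a cluster. A cluster $C$ is

- *connected* if $G[C]$ is connected;
- *$\alpha$-ratio-convex*, for $\alpha\ge1$, if $\mathrm d_{G[C]}(x,y)\le\alpha\,\mathrm d_G(x,y)$ for all $x,y\in C$;
- *convex* if it is $1$-ratio-convex.

Imposing one of these conditions on all clusters gives the optimal costs
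$$d^*_{\rm conn}\le d^*_{\alpha\text{-ratio}}\le d^*_{\rm conv}.\tag{1}$$
Each of them is $0$ or a distance between two nodes. On a tree they are equal, because paths are unique.

## 3 Near-Linear-Time Algorithm for Trees

Fix $d\ge0$. A tree is *solvable* if it has a connected $r$-gather of cost at most $d$. We first decide solvability and then search for the smallest $d$. Proofs that are only sketched here are given in full in Appendix A.

A *partial solution* of a rooted tree $S$ is a partition into subtrees of diameter at most $d$ in which every cluster, except possibly that of the root, has weight at least $r$. Its *pair* $(a,w)$ consists of the depth and the weight of the root cluster. Here the depth is the largest distance from the root.

A pair $(a,w)$ *dominates* $(a',w')$ if $a\le a'$ and $w\ge w'$. For a set $X$ of pairs, $\operatorname{front}(X)$ is the list of pairs that no other pair of $X$ dominates, sorted by depth. It is strictly increasing in both coordinates. Let $L(S)$ be the front of the pairs of all partial solutions. Every depth is the distance of a node from the root, so $|L(S)|\le|S|$. The tree $S$ is solvable exactly if $L(S)$ is non-empty and its last entry has weight at least $r$.

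We build the rooted input tree from single nodes $u$, with $L(u)=\{(0,\mathrm w_u)\}$, in $n-1$ *steps*. A step takes rooted trees $S$ and $S'$ and makes the root of $S'$ a child of the root of $S$, using an edge of some length $\ell$. Call the result $S\oplus S'$.

Let $A=L(S)$. Let $B$ be the front obtained from $L(S')$ by adding $\ell$ to all depths and, if $S'$ is solvable, including the pair $(0,0)$. This pair represents cutting the new edge. For fronts $X$ and $Y$, define
$$f_Y(x)=\max\{w:(b,w)\in Y,\ b\le x\},$$
$$X{\uparrow}Y=\bigl\{\bigl(a,\ w+f_Y(\min(a,d-a))\bigr):(a,w)\in X\bigr\},$$
where $\max\emptyset=-\infty$ and pairs of weight $-\infty$ are omitted. The next lemma is a two-way form of the recursion in [6].

**Lemma 2.** $L(S\oplus S')=\operatorname{front}(A{\uparrow}B\cup B{\uparrow}A)$.

*Proof.* A partial solution of $S\oplus S'$ restricts to a partial solution of $S$, with some pair $(a,w)$. If the new edge is cut, then $S'$ is solvable, and we put $(b,w')=(0,0)$. Otherwise $S'$ carries a partial solution with some pair $(b-\ell,w')$. Conversely, two such restrictions combine to a partial solution exactly if $a+b\le d$. The combined pair is $(\max(a,b),w+w')$.

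Replacing either pair by one that dominates it preserves the condition and gives a dominating result. Hence it suffices to combine entries of $A$ and $B$. For a fixed $(a,w)\in A$, the best combination with $b\le a$ is its entry in $A{\uparrow}B$. The case $a\le b$ is symmetric. ∎

In Lemma 2, every entry keeps its depth and changes only its weight. Moreover,
$$f_Y(\min(a,d-a))=\max\{w:(b,w)\in Y,\ b\le a\le d-b\}.\tag{2}$$
So if $Y$ is short, the entries of $X$ fall into few consecutive blocks that each gain the same amount.

**Lemma 3.** Solvability of a tree can be decided in $O(n\log n)$ time.

*Proof sketch.* Store the fronts in balanced search trees. If a step creates a tree with $N$ nodes and its smaller operand has $m$ nodes, then (2) gives $O(m)$ blocks. The dominated entries of a block form a prefix. Splitting, updating, and concatenating the blocks takes $O(m\log(N/m))$ time, and these costs sum to $O(n\log n)$. ∎

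**Lemma 4.** For unit edge lengths and integral $d$, solvability of a tree can be decided in $O(n)$ time.

*Proof sketch.* If all depths in $Y$ are at most $h$, then all but $O(h+1)$ entries at the two ends of $X$ gain the same amount. The values of $h$ can be chosen so that they sum to less than $n$. ∎

**Theorem 5.** On a tree with positive edge lengths and non-negative node weights, the common value $D=d^*_{\rm conn}=d^*_{\alpha\text{-ratio}}=d^*_{\rm conv}$ can be computed in $O(n\log^2n)$ time. For unit edge lengths, it can be computed in $O(n\log(D+2))$ time. The latter bound is $O(n\log n)$, and it is $O(n\log r)$ on unweighted trees.

*Proof.* Solvability is monotone in $d$, and we first test $d=0$. Frederickson and Johnson [8] find the $k$-th largest pairwise distance of a tree in $O(n\log n)$ time, for any given $k$. A binary search over $k$ needs $O(\log n)$ such selections and $O(\log n)$ applications of Lemma 3.

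For unit lengths, $D$ is an integer below $n$. Doubling followed by binary search finds it with $O(\log(D+2))$ applications of Lemma 4. Unweighted instances satisfy $d^*_{\rm conn}\le2r-2$ [6, Section 2]. ∎

Lemma 3 is optimal in the following sense. In the same model, the first bound of Theorem 5 is therefore within a factor $O(\log n)$ of the best possible.

**Proposition 6.** Deciding solvability of trees with real edge lengths and node weights requires $\Omega(n\log n)$ operations in the algebraic computation tree model.

*Proof sketch.* Given $m$ reals, we build a tree with $4m+2$ nodes that is solvable exactly if two of the reals differ by at most $1$. Then we apply the theorem of Ben-Or [2]. ∎

## 4 Polynomial-Time Algorithm for Outerplanar Graphs

Let $G$ be outerplanar and fix $d\ge 0$. We delete every edge that is longer than the distance between its endpoints. This changes neither the distances nor the convex sets, and afterwards every edge is a shortest path. The full proofs of the lemmas in this section are in Appendix B.

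Place the nodes $1,\dots,n$ clockwise on a circle so that the edges are non-crossing chords. We use the following *crossing property*: if $a,b,c,e$ occur in this clockwise order, where consecutive ones may coincide, then every $a$-$c$-path shares a node with every $b$-$e$-path. Exchanging the ends of two shortest paths at such a node gives Kalmanson's inequality [10],
$$\mathrm d_G(a,c)+\mathrm d_G(b,e)\ge \mathrm d_G(a,e)+\mathrm d_G(b,c).\tag{3}$$

**Convexity.** For distinct nodes $x,y$, the *gap* $\Gamma(x,y)$ is the set of nodes strictly between them, clockwise from $x$ to $y$. The pair $(x,y)$ is a *link* of a set $C$ if $x,y\in C$ and $\Gamma(x,y)\cap C=\emptyset$. It is *straight* if some shortest $x$-$y$-path of $G$ avoids $\Gamma(x,y)$. Straightness does not depend on $C$ and can be tested in polynomial time.

**Lemma 7.** A connected set with at least two nodes is convex if and only if all its links are straight.

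*Proof sketch.* For a straight link $(x,y)$, the nodes that no path around the gap can avoid form a shortest path. A connected set must contain this path, and the path can replace every excursion into the gap. ∎

Let $\mathcal A$ be any set of straight pairs. Call a set of at least two nodes *admissible* if it is connected, has diameter at most $d$, and has all its links in $\mathcal A$. Admissible sets are convex by Lemma 7. Our main task is to find the largest weight of an admissible set.

**Rings.** A *ball* is a pair $p=(v,\delta)$ of a center $v\in V$ and a radius $\delta\in\{\mathrm d_G(v,x):x\in V\}$. It *covers* the nodes within distance $\delta$ of $v$. There are at most $n^2$ balls. For balls $p=(v,\delta)$ and $p'=(v',\delta')$, put
$$D(p,p')=\delta+\mathrm d_G(v,v')+\delta'.$$
Inequality (3) also holds for $D$, since each radius occurs once on each side.

If $v\ne v'$, a *piece* from $p$ to $p'$ is a connected set $K$ such that

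- $\{v,v'\}\subseteq K\subseteq\{v,v'\}\cup\Gamma(v,v')$;
- every node of $K$ is covered by $p$ or by $p'$;
- every link of $K$ other than $(v',v)$ lies in $\mathcal A$.

Let $\operatorname{val}(p,p')$ be the maximum of $\mathrm W(K)-\mathrm w_{v'}$ over these pieces, or $-\infty$ if there is none.

A *ring* is a cyclic sequence of at least two balls whose centers are distinct and in clockwise order. Its *value* is the sum of $\operatorname{val}$ over cyclically consecutive balls. It is *feasible* if it contains distinct balls $\sigma,\tau$ such that $D(p,p')\le D(\sigma,\tau)\le d$ for all its balls $p,p'$, including $p=p'$.

**Lemma 8.** The largest weight of an admissible set equals the largest value of a feasible ring, where an empty maximum is $-\infty$.

*Proof sketch.* The pieces of a feasible ring unite to an admissible set. Conversely, take the block of an admissible set that contains the midpoint of a longest shortest path. Each node of this block becomes a ball that covers what hangs off that node. ∎

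**Lemma 9.** All values $\operatorname{val}(p,p')$ can be computed in polynomial time.

*Proof sketch.* A non-crossing spanning tree of a piece splits into two smaller ones at a node or at an edge. This gives a dynamic program over intervals. ∎

**Lemma 10.** The largest value of a feasible ring can be computed in polynomial time.

*Proof sketch.* Guess $\sigma$ and $\tau$, which split the ring into two chains. By (3), only pairs from different chains remain to be checked, and the farthest partner of a ball moves monotonically along the opposite chain. We sweep both chains together. ∎

**Theorem 11.** On outerplanar graphs with positive edge lengths and non-negative node weights, $d^*_{\rm conv}$ can be computed in time polynomial in $n$.

*Proof.* There are $O(n^2)$ candidates for the optimum, so it suffices to decide $d^*_{\rm conv}\le d$. Call an interval $[i,j]$ of nodes *solvable* if it can be partitioned into sets that are convex in $G$, have weight at least $r$, and have diameter at most $d$. Empty intervals are solvable, and $[i,i]$ is solvable exactly if $\mathrm w_i\ge r$.

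We process the intervals with $i<j$ by increasing length. Let $\mathcal A$ consist of the straight pairs among

- the pair $(j,i)$, and
- the pairs $(x,y)$ with $i\le x<y\le j$ for which $[x+1,y-1]$ is solvable.

We claim that $[i,j]$ is solvable if and only if it splits into two non-empty solvable intervals or some admissible set has weight at least $r$.

Every admissible set $C$ has the link $(\max C,\min C)$, which must be $(j,i)$. So $C\subseteq[i,j]$, and the rest of $[i,j]$ consists of solvable gaps. This proves sufficiency.

For necessity, take a partition of $[i,j]$ and let $C$ be the cluster of $i$. If $C=\{i\}$, the interval splits after $i$. Otherwise, the crossing property puts every other cluster inside the gap of a single link of $C$. If $\max C<j$, the interval therefore splits after $\max C$. If $\max C=j$, all gaps of $C$ inside $[i,j]$ are solvable, and $C$ is admissible by Lemma 7.

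Lemmas 8 and 10 test the condition in polynomial time. The answer is that for $[1,n]$. ∎

## 5 Treewidth Two

Outerplanar graphs do not contain three internally disjoint paths of at least two edges between the same two nodes. Graphs of treewidth two may contain any number of them. Two leaves at opposite positions on two such paths can be slightly too far apart to share a cluster, and this lets us encode the edges of an arbitrary graph.

**Theorem 12.** For every $\alpha\ge1$, connected, $\alpha$-ratio-convex, and convex $r$-gather, with $r$ in the input, are NP-hard on unweighted graphs that become a tree when one node is deleted. In particular, they are NP-hard on graphs of treewidth two.

*Proof.* We reduce from Independent Set. Let $H$ have nodes $1,\dots,N$ and $m$ edges, and let $k\ge1$ be the required size. We may assume $N<2k\le2N$, since adding $N$ isolated nodes and increasing $k$ by $N$ gives an equivalent instance. Put
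$$\lambda=m+2,\qquad L=2\lambda+1,\qquad d=L+1,$$
and name the edges of $H$ as $e_2,\dots,e_{\lambda-1}$. Construct $G$ as follows.

1. Join two nodes $s,t$ by internally disjoint paths $P_i=p_{i,0},\dots,p_{i,L}$ for $i=1,\dots,N$, with $p_{i,0}=s$ and $p_{i,L}=t$. Attach a leaf $s'$ to $s$.
2. For each edge $e_q=ij$ with $i<j$, attach one leaf to $p_{i,q}$ and one to $p_{j,L-q}$.
3. For each $i$, put $c_i=p_{i,\lambda}$ and add a path of $\lambda+1$ edges from $c_i$ to a new node $h_i$.
4. Let $M-1$ be the number of nodes created so far, and put $r=kM$. Attach $M$ leaves to each $c_i$ and $r$ leaves to each $h_i$.

The *tail* $T_i$ consists of the new nodes on the path to $h_i$ and the leaves of $h_i$. The graph has polynomial size, and $G-t$ is a tree. Each $P_i$ is a shortest path, and for $i\ne j$,
$$\mathrm d_G(p_{i,x},p_{j,y})=\min(x+y,\,2L-x-y).\tag{4}$$
This distance is at most $L$, with equality exactly if $x+y=L$, and it is realized inside $P_i\cup P_j$.

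*An independent set gives a convex solution.* Let $I$ be independent with $|I|=k$. Let $A$ consist of the paths $P_i$ with $i\in I$ and all leaves adjacent to them. Then $A$ is convex and $|A|\ge kM=r$.

Two nodes of $A$ at distance more than $L+1$ would be leaves whose neighbors have positions $x,y$ with $x+y=L$. Positions $0$ and $\lambda$ cannot occur here, since no leaves are attached at positions $L$ and $\lambda+1$. So the two leaves would belong to one edge $e_q$ with both ends in $I$, which is impossible. Hence $A$ has diameter at most $d$.

For $i\in I$, make $T_i$ a cluster. For $i\notin I$, form one cluster from $T_i$, the interior of $P_i$, and the leaves adjacent to this interior. These clusters are convex and have at least $r$ nodes. The tail has diameter $\lambda+1$ and lies within distance $\lambda+2$ of $c_i$. All other nodes of such a cluster lie within distance $\lambda$ of $c_i$, because $q\ge2$ in step 2. So the diameter is at most $2\lambda+2=d$, and $d^*_{\rm conv}\le d$.

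*A connected solution gives an independent set.* Take a connected $r$-gather of cost at most $d$. Since $r\ge2$, every leaf shares a cluster with its neighbor. The leaves of $h_i$ have distance $2\lambda+3>d$ from both $s'$ and $t$, so they lie neither in the cluster of $s$ nor in that of $t$. Apart from these leaves, $G$ has only $(N+1)M-1<2r$ nodes. Hence $s$ and $t$ lie in the same cluster $A$.

Let $I=\{i:c_i\in A\}$. From $kM\le|A|\le M-1+|I|M$, we get $|I|\ge k$. For $i\in I$, deleting $s,c_i,t$ cuts off the two remaining segments of $P_i$, together with their leaves from step 2. Each of these two components has fewer than $M\le r$ nodes. A cluster other than $A$ that meets one of them would be contained in it and would be too small. So both components lie in $A$.

If $i,j\in I$ were adjacent in $H$, then $A$ would contain both leaves of their edge. By (4), these have distance $L+2>d$. Thus $I$ is independent.

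By (1), each of the three optima is at most $d$ exactly if $H$ has an independent set of size $k$. ∎

For the connected variant, $r$ has to be unbounded in Theorem 12 unless $\mathrm P=\mathrm{NP}$. On unweighted graphs, that variant is fixed-parameter tractable in the treewidth plus $r$ [6].

## 6 Conclusion

Convex $r$-gather can be solved in near-linear time on trees and in polynomial time on outerplanar graphs. One additional node on a tree makes all three constrained variants NP-hard, even without weights. We leave two questions. Can the optimum on weighted trees be found in $O(n\log n)$ time? And are the connected and $\alpha$-ratio-convex variants polynomial on outerplanar graphs? Our proof of Lemma 8 needs convexity, because it splits distances at the cut nodes of a cluster.

## A Deferred Proofs for Section 3

*Proof of Lemma 3.* We store each front in an AVL tree with lazy additive offsets for both coordinates. Adding a vector to all entries takes constant time. Reading the last entry, splitting at a depth or at a weight, and concatenating two lists take $O(\log(2+x))$ time on $x$ entries. Splitting at a weight is possible because the entries are sorted by both coordinates. Forming $B$ from $L(S')$ thus takes $O(\log n)$ time per step.

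Consider a step, and put $m=\min(|S|,|S'|)$ and $N=|S|+|S'|$. Of the fronts $A$ and $B$, let $Y$ be the one from the smaller tree and $X$ the other. Then $|Y|\le m+1$ and $|X|+|Y|\le N+1$.

By concavity, one operation on each of $k$ disjoint lists of total size $O(N)$ costs $O(k\log(2+N/k))$ in total. We can split a list at $O(m)$ sorted depths by splitting at the middle one and recursing. Level $j$ of this recursion costs $O(2^j\log(2+N/2^j))$, and the sum over all levels with $2^j=O(m)$ is $O(m\log(2+N/m))$. The same recursion in reverse concatenates $O(m)$ lists within this bound. We now evaluate Lemma 2 as follows.

1. List $Y$ explicitly and form the sorted set $Z=\{b,\,d-b:(b,w)\in Y\}$ in $O(m)$ time.
2. Split $X$ by depth into $O(m)$ possibly empty blocks, one for each point of $Z$ and one for each open interval of $\mathbb R\setminus Z$.
3. Read the last entry of every block. A scan gives $f_X(z)$ for all $z\in Z$, and hence $Y{\uparrow}X$.
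4. By (2), all entries of a block gain the same amount in $X{\uparrow}Y$. The intervals $[b,d-b]$ are nested, so a scan finds these amounts. Add them, and drop the blocks that gain $-\infty$.
5. Insert the entries of $Y{\uparrow}X$ into the sequence as singleton blocks. Their depths lie in $Z$, so the sequence stays sorted by depth. Of two singletons with equal depth, keep one of larger weight.
6. Scan the blocks from left to right. From each, split off and discard the entries whose weight is at most the largest weight in an earlier block. Concatenate what remains.

Weights increase strictly within a block, so step 6 removes exactly the dominated entries. Apart from the splitting in step 2 and the final concatenation, we use a constant number of operations per block. The step therefore costs $O(m\log(2+N/m))$, which is $O(m\log(N/m))$ since $N\ge2m$.

Charge $\log(N/m)$ to each node of the smaller tree. The tree containing this node grows from $m$ to $N$ nodes, so the charges of one node sum to at most $\log n$. ∎

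*Proof of Lemma 4.* We store each front as a doubly linked list with one offset vector for the whole list. Forming $B$ takes constant time, since $(0,0)$ can dominate only the first entry.

In a step, let $H$ and $H'$ be the heights of $S$ and $S'$, and put $h=\min(H,H'+1)$. One of $A$ and $B$ has only depths at most $h$. Call it $Y$ and the other $X$. If either is empty, so is the result. The depths within each list are distinct integers in $[0,d+1]$.

Detach from $X$ the entries of depth at most $h$, and then those of depth more than $d-h$. These are at most $h+1$ entries at each end. Every remaining *middle* entry satisfies $\min(a,d-a)\ge h$ and gains $f_Y(h)$, which we add to the offset.

Tabulate $f_Y$ on $\{0,\dots,h\}$, and do the same for $f_X$ using the entries detached first. These tables give $Y{\uparrow}X$ and the new weights of all detached entries in $O(h+1)$ time. Compute the front of the entries of depth at most $h$ by merging. Delete the middle entries that it dominates, one at a time from the left. Then discard the dominated entries of the right end, and reattach both ends.

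A step takes $O(h+1)$ time plus constant time per deleted entry. Entries are never duplicated. One is created for each node and at most one in each step, so there are fewer than $2n$ deletions in total.

Finally, a step changes the sum of the heights of all current trees by $\max(H,H'+1)-H-H'=1-h$. This sum starts at $0$ and ends non-negative. So the values of $h$ add up to at most $n-1$. ∎

*Proof of Proposition 6.* Ben-Or [2] shows that an algebraic computation tree deciding a subset of $\mathbb R^m$ with $K$ connected components has depth at least $c_1\log K-c_2m$, for absolute constants $c_1,c_2>0$. The set of $x\in[0,2m]^m$ with $|x_i-x_j|>1$ for all $i\ne j$ has at least $m!$ components, one for each order of the coordinates. Deciding it therefore takes $\Omega(m\log m)$ operations.

Given $x\in[0,2m]^m$, put $r=m+2$ and $d=4m+3$. Join two nodes $u,v$ of weight $0$ by an edge of length $2m$. For each $i$, attach a node $a_i$ to $u$ with length $1+x_i$ and a node $b_i$ to $v$ with length $1+2m-x_i$. Give these nodes weight $1$, and attach to each a leaf of weight $r$ with length $d$. Then $a_i$ and $b_j$ are within distance $d$ exactly if $x_i-x_j\le1$. All other pairs of non-leaf nodes are within distance $d$.

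Suppose that the tree is solvable. The cluster of $u$ contains no leaf, so it contains at least $m+2$ of the nodes $a_i,b_i$. Hence it contains $a_i,b_i,a_j,b_j$ for some $i\ne j$, and $|x_i-x_j|\le1$.

Conversely, suppose that $x_j\le x_i\le x_j+1$ with $i\ne j$. Form a cluster from $u$, $v$, all $a_k$ with $x_k\le x_i$, and all $b_k$ with $x_k\ge x_j$. Its diameter is at most $d$. Every index contributes a node, and $i$ and $j$ contribute two, so its weight is at least $r$. Every leaf forms a further cluster, together with its neighbor if that is still unused.

The tree has $4m+2$ nodes and is built with $O(m)$ operations, which proves the bound. ∎

## B Deferred Proofs for Section 4

We use one observation three times. Take a subgraph of $G$ and order its nodes clockwise from some starting node. A node is *exposed* if no edge of the subgraph has one end before it and the other after it. The first and last nodes are exposed. Every path from a node before an exposed node to a node after it passes through it.

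**Observation 13.** If $z$ is exposed and has a later neighbor, then its last neighbor $z'$ is the next exposed node.

*Proof.* The edge $zz'$ passes over all nodes between $z$ and $z'$. Suppose that an edge $ab$ has $a<z'<b$. Then $a<z$ contradicts that $z$ is exposed, $a=z$ contradicts the choice of $z'$, and $a>z$ makes $ab$ cross $zz'$. ∎

*Proof of Lemma 7.* The links of a convex set are straight by definition. Conversely, let $C$ be connected and let all its links be straight.

We first show that $G[C]$ contains a shortest $x$-$y$-path for each link $(x,y)$. Order the nodes of $G-\Gamma(x,y)$ clockwise from $y$ to $x$, and let $y=z_0,\dots,z_k=x$ be the exposed ones. Every $y$-$x$-path of this graph visits them in this order. One such path lies in $G[C]$, so all $z_i$ belong to $C$, and every $z_i$ with $i<k$ has a later neighbor. By Observation 13, $z_iz_{i+1}$ is an edge. Since the link is straight, a shortest path of $G$ visits all $z_i$ in order. Since every edge is a shortest path, $z_0,\dots,z_k$ is a shortest path as well.

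Now take a shortest path between two nodes of $C$. Consider a subpath with ends $c,c'\in C$ whose interior is non-empty and avoids $C$. By the crossing property and the connectivity of $C$, this interior lies in the gap of a single link $(x,y)$. Let $P$ be a shortest $x$-$y$-path inside $C$.

The node $c$ has a neighbor $g\in\Gamma(x,y)$, and $x,g,y,c$ occur in clockwise order. So $P$ meets the edge $gc$, which gives $c\in P$. Likewise $c'\in P$. We can therefore replace the subpath by a part of $P$ of the same length. Doing so for all such subpaths gives a shortest path inside $C$. ∎

*Proof of Lemma 8.* Take a feasible ring of finite value and an optimal piece for each consecutive pair of balls. The union of these pieces is connected, has all its links in $\mathcal A$, and has weight equal to the value of the ring. Any two of its nodes are covered by balls $p,p'$ of the ring, so their distance is at most $D(p,p')\le d$. Thus the union is admissible.

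Conversely, let $C$ be admissible, and hence convex. Let $x,y\in C$ realize its diameter $\Delta>0$, and take a shortest $x$-$y$-path in $G[C]$. Choose an edge of this path that contains its midpoint, possibly as an endpoint. Let $B$ be the block of $G[C]$ containing this edge, so $B$ is a bridge or a maximal $2$-connected subgraph.

Every $z\in C$ has an *anchor* $a(z)\in B$, the node at which all paths in $G[C]$ from $z$ first meet $B$. For $a(z)\ne a(z')$, convexity gives
$$\mathrm d_G(z,z')=\mathrm d_G(z,a(z))+\mathrm d_G(a(z),a(z'))+\mathrm d_G(a(z'),z').\tag{5}$$
For each $v\in B$, take the ball with center $v$ and radius $\max\{\mathrm d_G(z,v):a(z)=v\}$. These balls form a ring.

*Feasibility.* By (5), distinct balls of the ring satisfy $D(p,p')\le\Delta$. The anchors of $x$ and $y$ differ, because the chosen path uses an edge of $B$. Let $\sigma$ and $\tau$ be their balls. Comparing $D(\sigma,\tau)\le\Delta$ with (5) for $x,y$ shows that $D(\sigma,\tau)=\Delta$ and that the two radii are $\mathrm d_G(x,a(x))$ and $\mathrm d_G(y,a(y))$. By the choice of the edge, both are at most $\Delta/2$. For any other ball $p$ of the ring, with radius $\delta$, the triangle inequality gives
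$$2\delta+\Delta\le D(p,\sigma)+D(p,\tau)\le2\Delta.$$
So $D(p,p)\le\Delta$ for every ball of the ring, and the ring is feasible.

*Value.* Let $(v,v')$ be a link of $B$, and order $B$ clockwise from $v'$ to $v$. The last neighbor of $v'$ is exposed by Observation 13. It must be $v$, since otherwise it would be a cut node of $B$. So $vv'$ is an edge.

Let $z\in C\cap\Gamma(v,v')$. A path in $G[C]$ from $z$ to $B$ cannot cross $vv'$, so it stays in $\Gamma(v,v')$ until it reaches $v$ or $v'$. Hence $a(z)\in\{v,v'\}$, and $\{v,v'\}\cup(C\cap\Gamma(v,v'))$ is a piece between the balls of $v$ and $v'$. Summing over the links of $B$ shows that the ring has value at least $\mathrm W(C)$. ∎

*Proof of Lemma 9.* Keep only the nodes of $\{v,v'\}\cup\Gamma(v,v')$ that are covered by $p$ or $p'$, and order them clockwise from $v$ to $v'$. For $x\le y$, let $F(x,y)$ be the largest weight of a connected set of these nodes with first node $x$ and last node $y$ whose consecutive pairs all lie in $\mathcal A$. Then $\operatorname{val}(p,p')=F(v,v')-\mathrm w_{v'}$ and $F(x,x)=\mathrm w_x$. We claim that, for $x<y$, the value $F(x,y)$ is the maximum of

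- $F(x,z)+F(z,y)-\mathrm w_z$ over $x<z<y$, and
- if $xy$ is an edge, $F(x,z)+F(z',y)$ over $x\le z<z'\le y$ with $(z,z')\in\mathcal A$.

Every finite term is the weight of a set of the required kind. Conversely, take a spanning tree of an optimal set. If it contains the edge $xy$, delete this edge. By the crossing property, all nodes in the component of $x$ precede all nodes in the component of $y$, which gives a term of the second kind. Otherwise, the last tree neighbor $z$ of $x$ satisfies $z<y$. It is exposed in the tree by Observation 13, so the tree splits at $z$, which gives a term of the first kind. The table can be filled in polynomial time. ∎

*Proof of Lemma 10.* We try all balls $\sigma,\tau$ with distinct centers and $\Delta:=D(\sigma,\tau)\le d$. We keep only the balls $p$ for which $D(p,p)$, $D(p,\sigma)$, and $D(p,\tau)$ are at most $\Delta$. If $\sigma$ or $\tau$ is not kept, we reject the choice.

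The *upper* balls are $\sigma$, the kept balls centered strictly between $\sigma$ and $\tau$ in clockwise direction, and $\tau$. The *lower* balls are $\tau$, the kept balls centered strictly between $\tau$ and $\sigma$, and $\sigma$. On each side, $p\prec p'$ means that the center of $p$ comes strictly earlier. A *chain* is a $\prec$-increasing sequence, and its value is the sum of $\operatorname{val}$ over consecutive members.

A ring of kept balls through $\sigma$ and $\tau$ consists of an upper chain from $\sigma$ to $\tau$ and a lower chain from $\tau$ to $\sigma$. For upper balls $p\prec p'$, inequality (3) gives
$$D(p,p')+\Delta\le D(\sigma,p')+D(p,\tau)\le2\Delta,$$
and the lower side is symmetric. It remains to enforce $D(p,q)\le\Delta$ for $p$ in the upper and $q$ in the lower chain. For upper balls $p\preceq p'$ and lower balls $q\preceq q'$, inequality (3) reads
$$D(p',q')-D(p',q)\ \ge\ D(p,q')-D(p,q).\tag{6}$$

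We build an acyclic digraph whose vertices are the pairs $(p,q)$ of an upper and a lower ball with $D(p,q)\le\Delta$. It has an arc from $(p,q)$ to $(p',q')$ if $p\prec p'$ and there is a lower chain from $q$ to $q'$, possibly a single ball, all of whose members $c$ satisfy
$$D(p,c)\le D(p,q)\quad\text{and}\quad D(p',c)\le D(p',q').\tag{7}$$
The value of the arc is $\operatorname{val}(p,p')$ plus the largest value of such a chain. Given Lemma 9, this is a longest-path computation in an acyclic graph on the balls satisfying (7). So the digraph can be built in polynomial time. We claim that a most valuable path from $(\sigma,\tau)$ to $(\tau,\sigma)$ has the same value as a best ring through $\sigma,\tau$ on which $D$ is at most $\Delta$.

*From paths to rings.* Let $(p_0,q_0),\dots,(p_k,q_k)$ be such a path. The balls $p_t$ form an upper chain, and the optimal lower chains of the arcs concatenate to a lower chain. Together they form a ring with the value of the path. Let $c$ lie on the lower chain from $q_s$ to $q_{s+1}$. By (6) and (7),
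$$D(p_t,c)\le D(p_t,q_{s+1})\ \text{ for } t\ge s+1,\qquad D(p_t,c)\le D(p_t,q_s)\ \text{ for } t\le s.$$
This holds for every arc, and in particular for the end balls of its chain. For $t\ge s+1$, we obtain
$$D(p_t,c)\le D(p_t,q_{s+1})\le\dots\le D(p_t,q_t)\le\Delta.$$
For $t\le s$, we likewise obtain $D(p_t,c)\le D(p_t,q_s)\le\dots\le D(p_t,q_t)\le\Delta$.

*From rings to paths.* Take such a ring, with upper chain $\sigma=p_0,\dots,p_k=\tau$. For $t<k$, let $q_t$ be the first ball of the lower chain that maximizes $D(p_t,\cdot)$ on this chain. Then $q_0=\tau$. Put $q_k=\sigma$, which is the last ball of the lower chain and maximizes $D(\tau,\cdot)$.

The sequence $q_0,\dots,q_k$ is monotone. Indeed, $q_{t+1}\prec q_t$ would give $D(p_t,q_t)>D(p_t,q_{t+1})$, and then (6) would give $D(p_{t+1},q_t)>D(p_{t+1},q_{t+1})$, contradicting the choice of $q_{t+1}$. By maximality, the part of the lower chain from $q_t$ to $q_{t+1}$ satisfies (7). So the pairs $(p_t,q_t)$ form a path whose value is at least that of the ring.

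Taking the maximum over the at most $n^4$ choices of $\sigma$ and $\tau$ proves the lemma. ∎
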